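# Sections of the orthant and the isoperimetric problem for polytopes with few facets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which convex polytope in $\mathbb R^n$, of given volume and with at most $n+k$ facets, has the least surface area. We solve this problem whenever $k\le c_0n$, where $c_0>0$ is an absolute constant, and also whenever $k$ divides $n$. In these cases the unique solution is the orthogonal product of $k$ regular simplices with equal inradii and with dimensions differing by at most one. For the remaining $k\le n$ we show that the surface area of this product exceeds the minimum by less than $1.6\%$. The main tool is a lower bound for the volume of an arbitrary bounded section of the positive orthant through an interior point, together with a stability estimate that does not depend on the dimension.

## 1 Introduction

For a convex body $K\subset\mathbb R^n$ with volume $|K|$ and surface area $|\partial K|$ set
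$$\operatorname{iq}(K)=\frac{|\partial K|^n}{n^n|K|^{n-1}} .$$
The problem of minimizing $\operatorname{iq}$ over polytopes with at most $N$ facets goes back to Lhuilier and Steiner. By a theorem of Lindelöf [L], it is equivalent to minimizing the volume of
$$L=\{x\in\mathbb R^n:\ \langle x,v_i\rangle\le1,\ i\le N\} \tag{1}$$
over unit vectors $v_1,\dots,v_N$. The regular simplex is the solution for $N=n+1$ (see [H]). In $\mathbb R^3$, Fejes Tóth [F] proved the optimality of the cube and of the regular dodecahedron. We are not aware of a published exact result for large $n$ and large $N-n$.

The order of magnitude is understood much better. Volume estimates for polytopes with few vertices were found in [BF], [CP], [G]. Litvak, Pajor, Rudelson and Tomczak-Jaegermann [LPRT] showed that, for $N$ at least proportional to $n$, a large class of symmetric random polytopes and their polars attain these estimates up to a factor $C^n$. They also gave a $\pm1$ polytope, built from orthogonal blocks, with the same order of volume. Ball, Böröczky and Naor [BBN] determined the least surface area up to an absolute factor for all $n$ and $N$. Estimates of this precision do not identify the extremal polytopes.

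Exact results exist for some neighbouring problems. Polytopes with $n+2$ or $n+3$ vertices were studied in [BB] and [HL]. Böröczky and Wintsche [BW] conjectured that orthogonal regular simplices minimize the circumradius of (1) when $N\le 2n$, and Ivanov [I] recently proved this for $N=2n$.

For $1\le k\le n$ let $T_{n,k}\subset\mathbb R^n$ be the orthogonal product of $k$ regular simplices of inradius $1$, each of dimension $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$. It has $n+k$ facets. We prove (Theorem 4.1) that if $k\le c_0n$, or if $k$ divides $n$, then every polytope $K\subset\mathbb R^n$ with at most $n+k$ facets satisfies
$$\operatorname{iq}(K)\ge \operatorname{iq}(T_{n,k}),$$
with equality only when $K$ is similar to $T_{n,k}$. Thus the problem is solved for every $N$ with $n<N\le(1+c_0)n$. The divisible cases run from the simplex, $k=1$, to the cube, $k=n$. We do not determine the minimizer when $c_0n<k<n$ and $k\nmid n$. There we only show that $T_{n,k}$ is optimal up to a factor $e^{1/64}$ in surface area.

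We pass from (1) to a section of the orthant $\mathbb R^N_+$ and bound the volume of the section from below by the entropy of a suitable random point. The point is obtained from independent exponential variables by the entropic projection familiar from Birch's theorem [Bi]. Its density is an integral over $\mathbb R^k$, and we bound this integral by the Brascamp–Lieb inequality. Ball [B1], [B2] used that inequality to bound volumes from above. Here it is applied in the complementary dimension and gives a bound from below. The use of exponential variables in volume estimates for such sections goes back at least to Barvinok and Hartigan [BH] and Barvinok and Rudelson [BR].

This argument is sharp when $k$ divides $n$. Otherwise it corresponds to a fictitious product of simplices of fractional dimension $n/k$, and misses the true value by a factor that can be exponential in $k$. To recover this factor we show that the losses in the argument control the distance of $L$ from a product of simplices.

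Section 2 contains notation and standard facts. In Section 3 we prove the estimate for sections of the orthant. In Section 4 we establish its stability and apply it to the isoperimetric problem.

## 2 Preliminaries and some basic facts

We use $|\cdot|$ for the Euclidean norm, for the cardinality of a finite set, and for the volume of a convex set in its affine hull. Matrices carry the Hilbert–Schmidt inner product, with norm $\|\cdot\|_{hs}$. We write $\mathbf 1=(1,\dots,1)$, and apply $\ln$ to vectors coordinatewise. The letters $c,C$ denote positive absolute constants, which may change from line to line.

Unit vectors $u_i\in\mathbb R^k$ and weights $\mu_i>0$ form a *decomposition of the identity* if $\sum\mu_i\,u_i\otimes u_i=\mathrm{Id}$. In that case $\mu_i\le1$ and $\sum\mu_i=k$.

**Fact 2.1** *Let $(u_i,\mu_i)$ be a decomposition of the identity, let $A$ be positive definite, and let $\varphi$ be convex on $(0,\infty)$. Then*
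$$\sum_i\mu_i\,\varphi(\langle Au_i,u_i\rangle)\le\operatorname{tr}\varphi(A).$$
*If $\varphi$ is strictly convex, equality implies that every $u_i$ is an eigenvector of $A$.*

**Proof:** Jensen's inequality gives $\varphi(\langle Au_i,u_i\rangle)\le\langle\varphi(A)u_i,u_i\rangle$. Multiply by $\mu_i$ and sum. $\square$

The next fact is Ball's form [B1] of the Brascamp–Lieb inequality [BL].

**Fact 2.2** *Let $(u_i,\mu_i)$ be a decomposition of the identity in $\mathbb R^k$, and let $f_i\ge0$ be integrable on $\mathbb R$. Then*
$$\int_{\mathbb R^k}\prod_i f_i(\langle z,u_i\rangle)^{\mu_i}\,dz\le\prod_i\Big(\int_{\mathbb R} f_i\Big)^{\mu_i}.$$

We need several functions on $(0,\infty)$. Let
$$r(x)=\ln\Gamma(x)-(x-\tfrac12)\ln x+x-\tfrac12\ln2\pi,\qquad g(\lambda)=\lambda\, r(1/\lambda).$$
Define $\delta$ and $\rho$ by
$$\delta(1)=\delta'(1)=0,\qquad \delta''(t)=\frac{(3t-1)_+}{6t^3},\qquad \rho(t)=\tfrac12(t-1-\ln t)-\delta(t).$$

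**Fact 2.3** *(i) One has $0<g''\le1/6$, $\ 0\le g'(\lambda)\le\lambda/6$ and $0\le g(\lambda)\le\lambda^2/12$.*

*(ii) The functions $\delta$ and $\rho$ are convex, and*
$$\delta(t)\ge\frac{(t-1)^2}{8\max\{1,t\}}.$$
*In particular, $\delta(t)\ge\max\{1,t\}/32$ for $t\notin(1/2,2)$.*

*(iii) For $0<\lambda\le1$ and $t>0$,*
$$r(t/\lambda)\le t\,g(\lambda)/\lambda+(1-t)\,g'(\lambda)+\rho(t).$$

**Proof:** By Binet's formula (see [WW]), $r(x)=\int_0^\infty\psi(t)e^{-xt}dt$, where
$$\psi(t)=\frac1t\Big(\frac12-\frac1t+\frac1{e^t-1}\Big)=\sum_{j\ge1}\frac{2}{t^2+4\pi^2j^2}.$$
Thus $0<\psi(t)\le\min\{1/12,\,1/(2t)\}$. Consequently
$$0<r(x)\le \frac1{12x},\qquad 0<r''(x)\le\min\Big\{\frac1{6x^3},\frac1{2x^2}\Big\}.$$
Since $g''(\lambda)=\lambda^{-3}r''(1/\lambda)$, this gives (i).

We have $\rho''(t)=\min\{1/(6t^3),1/(2t^2)\}>0$, and this dominates the second derivative of $t\mapsto r(t/\lambda)$. The two sides of (iii) agree to first order at $t=1$, so (iii) follows.

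Finally, $\delta''\ge1/3$ on $[1/2,1]$. Hence for $t\le1$,
$$\delta(t)\ge\frac13\int_{(1+t)/2}^1(x-t)\,dx=\frac{(1-t)^2}8 .$$
For $t\ge1$, the bound $\delta''(x)\ge1/(3x^3)$ on $[1,\infty)$ gives $\delta(t)\ge(t-1)^2/(6t)$. $\square$

For real $d>0$ and $0<\lambda<1$ put
$$\omega(d)=\frac{d^{d/2}(d+1)^{(d+1)/2}}{\Gamma(d+1)},\qquad 
\ell(\lambda)=1-\frac\lambda2\ln2\pi-g(\lambda)+\frac{1-\lambda}2\ln(1-\lambda).$$
For integer $d$, $\omega(d)$ is the volume of the regular $d$-simplex of inradius $1$. The definition of $r$ and Fact 2.3 give
$$\ln\omega(d)=(d+1)\,\ell\Big(\frac1{d+1}\Big),\qquad \frac13\le\ell''(\lambda)\le\frac1{2(1-\lambda)}. \tag{2}$$
It follows that
$$0<(\ln\omega)''(d)\le\frac1{2d(d+1)^2}. \tag{3}$$
In particular, among orthogonal products of $k$ regular simplices of inradius $1$ in $\mathbb R^n$, only $T_{n,k}$ has the least volume.

The last fact is Lindelöf's theorem.

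**Fact 2.4** *Let $K\subset\mathbb R^n$, $n\ge2$, be a polytope with nonempty interior and outer unit facet normals $v_i$, and let $L$ be given by (1). Then $\operatorname{iq}(K)\ge\operatorname{iq}(L)=|L|$, with equality only if $K$ is homothetic to $L$.*

**Proof:** The support function of $L$ equals $1$ at each $v_i$. So $|\partial K|/n$ is the mixed volume $V(K,\dots,K,L)$, and $|\partial L|=n|L|$. Apply Minkowski's first inequality and its equality case (see [S]). $\square$

## 3 Volumes of sections of the orthant

Let $N=n+k$ with $n,k\ge1$. Throughout this section $E\subset\mathbb R^N$ is an $n$-dimensional subspace such that
$$\Delta=(\mathbf 1+E)\cap\mathbb R_+^N$$
is bounded. Let $B$ be a $k\times N$ matrix whose rows form an orthonormal basis of $E^\perp$, and let $b_1,\dots,b_N\in\mathbb R^k$ be its columns. Then $Q=B^*B$ and $P=\mathrm{Id}-Q$ are the orthogonal projections onto $E^\perp$ and $E$. Set $\lambda_i=|b_i|^2$. We have
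$$\sum_i b_i\otimes b_i=\mathrm{Id},\qquad \sum_i\lambda_i=k,\qquad 0<\lambda_i\le1 .$$
Positivity holds because $E$ contains no coordinate axis.

**Theorem 3.1** *One has*
$$|\Delta|\ge e^N(2\pi)^{-k/2}\exp\Big(-\frac17\sum_{i=1}^N\lambda_i^2\Big).$$
*If all $\lambda_i$ are equal, the last factor can be replaced by $\exp(-k\,r(N/k))$.*

**Remark 1.** When $\mathbf 1$ is the analytic center of $\Delta$, the quantity $e^N(2\pi)^{-k/2}$ is the Gaussian approximation to $|\Delta|$ proposed in [BH]. General bounds with an error $C^k$ were proved in [BR]. In Theorem 3.1 the error is governed by $\sum\lambda_i^2$, which can be as small as $k^2/N$.

**Remark 2.** For the Birkhoff polytope of $p\times p$ doubly stochastic matrices, $N=p^2$, $k=2p-1$, and the $\lambda_i$ are equal. The theorem bounds its volume from below by $(2\pi)^{-(p-1/2)}p^{-(p-1)^2}e^{p^2-1/3}$. The asymptotic value, found in [CM], has $+1/3$ in place of $-1/3$.

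Let $\Delta^\circ$ be the set of points of $\Delta$ with positive coordinates. For $s\in\Delta^\circ$ put $S=\operatorname{diag}(s)$ and
$$A=BSB^*=\sum_is_i\,b_i\otimes b_i,\qquad J=S-SB^*A^{-1}BS .$$
Then $J=PJP$, and for $x\in\mathbb R^N$,
$$\langle Jx,x\rangle=\min_{\eta\in\mathbb R^k}\sum_is_i\big(x_i-\langle b_i,\eta\rangle\big)^2 . \tag{4}$$
We also set
$$M_i=\langle A^{-1}b_i,b_i\rangle^{-1},\qquad u_i=\sqrt{M_i}\,A^{-1/2}b_i,\qquad \mu_i=s_i/M_i,\qquad t_i=\langle Au_i,u_i\rangle .$$
The pairs $(u_i,\mu_i)$ form a decomposition of the identity, and
$$t_i=\lambda_iM_i,\qquad \mu_it_i=s_i\lambda_i . \tag{5}$$

We begin by constructing the random point. Let $Y=(Y_1,\dots,Y_N)$ have independent exponential coordinates of mean $1$.

**Lemma 3.2** *The map $(s,\eta)\mapsto y=\ln s+B^*\eta$ is a diffeomorphism of $\Delta^\circ\times\mathbb R^k$ onto $\mathbb R^N$, with Jacobian $\det A/\prod s_i$. The component $s(y)$ of its inverse has derivative $J$. Moreover, there is $\theta\in\mathbb R^N$ such that $\mathbb E\,s(\theta+\ln Y)=\mathbf 1$.*

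**Proof:** Consider
$$\Phi(y)=\max_{s\in\Delta}\Big(\langle y,s\rangle-\sum_i(s_i\ln s_i-s_i)\Big).$$
The maximizer is unique by strict concavity. It belongs to $\Delta^\circ$, since $-s\ln s$ has infinite slope at $0$, and it is characterized by $y-\ln s\in E^\perp$. So the map is a bijection, and the convex Lipschitz function $\Phi$ has gradient $s(y)$.

Let the columns of $W$ form an orthonormal basis of $E$. The Jacobian is $|\det[\,S^{-1}W,\ B^*]|=|\det[\,W,\ SB^*]|/\prod s_i$. Multiplying $[\,W,\ SB^*]$ on the left by the orthogonal matrix $[\,W,\ B^*]^*$ gives a block triangular matrix with diagonal blocks $\mathrm{Id}$ and $A$. This proves the formula for the Jacobian. The relations $ds=S(dy-B^*d\eta)$ and $B\,ds=0$ give $ds=J\,dy$.

The set $\Delta-\mathbf 1$ contains the unit ball of $E$. Hence the function
$$\theta\mapsto\mathbb E\,\Phi(\theta+\ln Y)-\langle\theta,\mathbf 1\rangle$$
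tends to infinity on $E$, and so has a minimum there. At the minimum, $\mathbb E s-\mathbf 1$ is orthogonal to $E$. This vector also belongs to $E$, so it vanishes. $\square$

From now on $(s,\eta)$ is the random pair corresponding to $y=\theta+\ln Y$. Thus $\mathbb Es_i=1$ for all $i$. Let $q$ be the density of $s$, which is positive on $\Delta^\circ$, and put
$$\tau_i=\ln(Y_i/s_i)=\langle b_i,\eta\rangle-\theta_i .$$
For $M>0$ let
$$p_M(\tau)=\frac{M^M}{\Gamma(M)}\exp\big(M(\tau-e^\tau)\big).$$
This is the density of the logarithm of a gamma variable with mean $1$ and variance $1/M$. Define $\tilde q$ on $\Delta^\circ$ by
$$\ln\tilde q(s)=\langle\theta,s-\mathbf 1\rangle-\sum_is_i+\frac k2\ln2\pi+\frac12\ln\det A+\sum_i\mu_i\,r(M_i).$$

**Proposition 3.3** *Fix $s\in\Delta^\circ$, and let $w_1,\dots,w_N$ be bounded measurable functions on $\mathbb R$. Then*
$$\ln\frac{\tilde q(s)}{q(s)}\ \ge\ \sum_i\mu_i\Big(\mathbb E\big(w_i(\tau_i)\mid s\big)-\ln\int e^{w_i}p_{M_i}\Big).$$
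*In particular, $q\le\tilde q$.*

**Proof:** By Lemma 3.2 the density of $(s,\eta)$ is $\det A\cdot\prod_i\exp(\tau_i-s_ie^{\tau_i})$. Since $B(s-\mathbf 1)=0$, we have $\sum\tau_i=\sum s_i\tau_i+\langle\theta,s-\mathbf 1\rangle$. Using $s_i=\mu_iM_i$, we rewrite the density as
$$\det A\cdot e^{\langle\theta,s-\mathbf 1\rangle}\prod_i\Big(\Gamma(M_i)M_i^{-M_i}\,p_{M_i}(\tau_i)\Big)^{\mu_i}.$$
Multiply this by $\exp(\sum\mu_iw_i(\tau_i))$ and integrate in $\eta$. With $z=A^{1/2}\eta$ we have $\tau_i=\langle z,u_i\rangle/\sqrt{M_i}-\theta_i$. Fact 2.2 bounds the integral by
$$(\det A)^{1/2}e^{\langle\theta,s-\mathbf 1\rangle}\prod_i\Big(\Gamma(M_i)M_i^{1/2-M_i}\int e^{w_i}p_{M_i}\Big)^{\mu_i}.$$
Since $\Gamma(M)M^{1/2-M}=\sqrt{2\pi}\,e^{r(M)-M}$, we obtain
$$q(s)\,\mathbb E\Big(e^{\sum\mu_iw_i(\tau_i)}\,\Big|\,s\Big)\le\tilde q(s)\prod_i\Big(\int e^{w_i}p_{M_i}\Big)^{\mu_i}.$$
Jensen's inequality completes the proof. $\square$

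We keep track of two nonnegative losses and of the mean weights:
$$D=\mathbb E\operatorname{tr}\delta(A),\qquad \sigma=\mathbb E\ln\frac{\tilde q(s)}{q(s)},\qquad \nu_i=\mathbb E\mu_i .$$
Note that $0<\nu_i\le1$ and $\sum\nu_i=k$.

**Proposition 3.4** *One has*
$$\ln|\Delta|\ge N-\frac k2\ln2\pi-\sum_ig(\lambda_i)-\sum_ig'(\lambda_i)(\nu_i-\lambda_i)+D+\sigma \tag{6}$$
*and*
$$D\ge\frac18\sum_i(\nu_i-\lambda_i)^2 . \tag{7}$$

**Proof:** By (5), Fact 2.3(iii), and Fact 2.1 applied to $\rho$,
$$\sum_i\mu_ir(M_i)\le\sum_i\Big(s_ig(\lambda_i)+g'(\lambda_i)(\mu_i-s_i\lambda_i)\Big)+\frac12\big(\operatorname{tr}A-k-\ln\det A\big)-\operatorname{tr}\delta(A).$$
When we substitute this into the definition of $\tilde q$, the determinants cancel. In particular $\tilde q$ is bounded. Since $q\le\tilde q$ and $q\ln q\ge-1/e$, both $\ln q(s)$ and $\ln\tilde q(s)$ are integrable.

By Jensen's inequality,
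$$\ln|\Delta|\ge-\mathbb E\ln q(s)=\sigma-\mathbb E\ln\tilde q(s).$$
Now (6) follows from $\mathbb Es=\mathbf 1$ and $\mathbb E\operatorname{tr}A=k$.

By (5), $\mathbb E\mu_it_i=\lambda_i$. Fact 2.1 and the convexity of $\delta$ give
$$D\ge\mathbb E\sum_i\mu_i\,\delta(t_i)\ge\sum_i\nu_i\,\delta(\lambda_i/\nu_i). \tag{8}$$
By Fact 2.3(ii), the $i$-th term on the right is at least $(\nu_i-\lambda_i)^2/(8\max\{\nu_i,\lambda_i\})$. This proves (7). $\square$

**Proof of Theorem 3.1:** By Fact 2.3(i),
$$g(\lambda_i)+g'(\lambda_i)|\nu_i-\lambda_i|\le\frac{\lambda_i^2}{12}+\frac{\lambda_i^2}{18}+\frac{(\nu_i-\lambda_i)^2}8 .$$
Since $1/12+1/18<1/7$, the first assertion follows from (6) and (7). If $\lambda_i=k/N$ for all $i$, the second sum in (6) vanishes and the first equals $k\,r(N/k)$. $\square$

## 4 The isoperimetric problem

**Theorem 4.1** *Let $n\ge2$, $k\ge1$, and let $K\subset\mathbb R^n$ be a convex polytope with nonempty interior and at most $n+k$ facets. Then*
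$$\operatorname{iq}(K)\ge\omega(n/k)^k. \tag{9}$$
*Moreover, there is an absolute constant $c_0\in(0,1)$ such that if $k\le c_0n$, or if $k$ divides $n$, then*
$$\operatorname{iq}(K)\ge\operatorname{iq}(T_{n,k}), \tag{10}$$
*with equality if and only if $K$ is similar to $T_{n,k}$.*

**Remark 1.** Equivalently, for these $n$ and $k$, $T_{n,k}$ is the unique polytope of least volume, up to orthogonal maps, among those that contain the unit ball and have at most $n+k$ facets.

**Remark 2.** Let $k\le n$ and $d=\lfloor n/k\rfloor$. The number $k^{-1}\ln|T_{n,k}|$ is the value at $n/k$ of the chord of $\ln\omega$ over $[d,d+1]$. Hence (3) gives
$$\operatorname{iq}(T_{n,k})\le\omega(n/k)^k\exp\Big(\frac k{16\,d(d+1)^2}\Big).$$
By (9), at fixed volume the surface area of $T_{n,k}$ is at most $e^{1/64}<1.016$ times the minimum.

**Remark 3.** The constant $c_0$ given by the proof is small, and we have not tried to optimize it. We do not know whether (10) holds for all $k\le n$.

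### 4.1 The basic inequality and the divisible case

By Fact 2.4 it suffices to estimate $|L|$ for a bounded $L$ of the form (1). Repeating normals if necessary, we assume $N=n+k$.

Let $V$ be the $N\times n$ matrix with rows $v_i$, and let $H=V^*V$. We apply Section 3 with $E=V\mathbb R^n$. The map $x\mapsto\mathbf 1-Vx$ takes $L$ onto $\Delta$, so $|\Delta|=(\det H)^{1/2}|L|$.

The vectors $z_i=H^{-1/2}v_i$ have Gram matrix $P$ and satisfy $\sum z_i\otimes z_i=\mathrm{Id}$. In particular $|z_i|^2=1-\lambda_i>0$. Since $\langle Hz_i,z_i\rangle=1$, Fact 2.1 with $\varphi=-\ln$ shows that
$$\kappa:=-\frac12\ln\det H-\frac12\sum_i(1-\lambda_i)\ln(1-\lambda_i)\ \ge0 .$$

**Lemma 4.2** *For any $a_1,\dots,a_N\in(0,1)$,*
$$\ln|L|\ge\sum_i\Big(\ell(a_i)+\ell'(a_i)(\lambda_i-a_i)-g'(a_i)(\nu_i-\lambda_i)\Big)+\frac1{18}\sum_i(\lambda_i-a_i)^2+\frac D2+\sigma+\kappa .$$

**Proof:** By (6) and the definitions of $\ell$ and $\kappa$,
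$$\ln|L|\ge\sum_i\ell(\lambda_i)-\sum_ig'(\lambda_i)(\nu_i-\lambda_i)+D+\sigma+\kappa .$$
By (2), $\ell(\lambda_i)$ exceeds the tangent at $a_i$ by at least $(\lambda_i-a_i)^2/6$. By Fact 2.3(i),
$$|g'(\lambda_i)-g'(a_i)|\,|\nu_i-\lambda_i|\le\frac{(\lambda_i-a_i)^2}9+\frac{(\nu_i-\lambda_i)^2}{16}.$$
It remains to use (7). $\square$

**Lemma 4.3** *If $D=\kappa=0$, then $L$ is an orthogonal product of $k$ regular simplices of inradius $1$.*

**Proof:** If $D=0$, then $A=\mathrm{Id}$ on all of $\Delta^\circ$. Thus $\sum x_i\,b_i\otimes b_i=0$ for every $x\in E$. This says that $E^\perp$ is closed under coordinatewise multiplication.

A $k$-dimensional subalgebra of $\mathbb R^N$ is spanned by the indicators of $k$ disjoint sets $G_1,\dots,G_k$. These sets cover all indices and have at least two elements each, because $0<\lambda_i<1$. Hence $Q_{il}=1/|G_j|$ for $i,l\in G_j$, and the other entries of $Q$ vanish.

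If $\kappa=0$, each $z_i$ is an eigenvector of $H$. Then $v_i=H^{1/2}z_i=z_i/|z_i|$. For $i\ne l$ it follows that $\langle v_i,v_l\rangle=-1/(|G_j|-1)$ when $i,l\in G_j$, and that $\langle v_i,v_l\rangle=0$ otherwise. These are the normals of the stated product. $\square$

**Proof of Theorem 4.1, inequality (9) and the divisible case:** Take $a_i=k/N$ in Lemma 4.2. Since $\sum\lambda_i=\sum\nu_i=k$, we get from (2)
$$\ln|L|\ge N\ell(k/N)+D/2+\kappa=k\ln\omega(n/k)+D/2+\kappa .$$
This is (9). If $k$ divides $n$, it is also (10). The equality case follows from Lemma 4.3, the observation after (3), and Fact 2.4. $\square$

### 4.2 Stability

We measure the distance from a product of simplices by
$$\Theta=\frac12\sum_{i,l}\langle b_i,b_l\rangle^2\,|b_i-b_l|^2=\sum_i\lambda_i^2-\sum_{i,l}Q_{il}^3 .$$
This quantity vanishes exactly when any two of the vectors $b_i$ are equal or orthogonal.

Let $m$ be a positive integer. Call an index $i$ *regular* if $1/(2m)\le\lambda_i\le2/m$, and put
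$$\beta=\sum_{i\ \text{irregular}}(m^{-2}+\lambda_i^2).$$

**Proposition 4.4** *There are absolute constants $m_0$ and $C$ such that for $m\ge m_0$,*
$$\Theta\le C(D+\sigma+\beta).$$

The idea is that $s$ fluctuates in most directions of $E$, and that if $\Theta$ is large these fluctuations move $A$ away from the identity. We first show that most coordinates of $s$ are rarely small. Fix $\gamma=1/36$ and $\varepsilon=\gamma^2$.

**Lemma 4.5** *If $m\ge m_0$, there is a set $X$ of regular indices with $|X|\le Cm(D+\sigma)$ such that $\mathbb P(s_i<\gamma)\le3\gamma$ for every regular $i\notin X$.*

**Proof:** Let $X$ be the set of regular $i$ for which $\mathbb E\,s_i1_{\{|\tau_i|>\varepsilon\}}>\varepsilon$. Let $\Omega_i$ be the event $\{1/2\le t_i\le2\}$, which depends only on $s$. By (5), (8) and Fact 2.3(ii),
$$\sum_i\lambda_i\,\mathbb E\,s_i1_{\Omega_i^c}=\mathbb E\sum_i\mu_it_i1_{\Omega_i^c}\le32D .$$

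Apply Proposition 3.3 with $w_i(\tau)=1_{\{|\tau|>\varepsilon\}}$ when $i\in X$ and $\Omega_i$ occurs, and with $w_i=0$ otherwise. In the first case $M_i=t_i/\lambda_i\ge m/4$. Chebyshev's inequality for the gamma distribution then gives $\ln\int e^{w_i}p_{M_i}\le\varepsilon/8$, provided that $m_0$ is large enough. On $\Omega_i$ we have $s_i\lambda_i/2\le\mu_i\le2s_i\lambda_i$. Therefore
$$\sigma\ge\sum_{i\in X}\mathbb E\,\mu_i1_{\Omega_i}\Big(1_{\{|\tau_i|>\varepsilon\}}-\frac\varepsilon8\Big)
\ge\sum_{i\in X}\lambda_i\Big(\frac\varepsilon2-\frac12\mathbb E\,s_i1_{\Omega_i^c}-\frac\varepsilon4\Big)\ge\frac{\varepsilon|X|}{8m}-16D .$$
This bounds $|X|$.

Now let $i\notin X$ be regular. Since $Y_i=s_ie^{\tau_i}$ and $\mathbb Es_i=1$,
$$\mathbb E\,Y_i1_{\{|\tau_i|\le\varepsilon\}}\ge e^{-\varepsilon}(1-\varepsilon)\ge1-2\varepsilon .$$
So $\mathbb E\,Y_i1_{\{|\tau_i|>\varepsilon\}}\le2\varepsilon$. If $s_i<\gamma$ and $Y_i\ge2\gamma$, then $\tau_i>\ln2>\varepsilon$. Hence
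$$\mathbb P(s_i<\gamma)\le\mathbb P(Y_i<2\gamma)+\frac{2\varepsilon}{2\gamma}\le3\gamma. \qquad\square$$

**Proof of Proposition 4.4:** Write $Z=D+\sigma+\beta$. Consider the symmetric $k\times k$ matrices
$$F_i=\sum_lP_{il}\,b_l\otimes b_l=b_i\otimes b_i-\sum_lQ_{il}\,b_l\otimes b_l .$$
Their Gram matrix is $R=P\,(Q_{il}^2)_{i,l}\,P$. Its range lies in $E$, and $\operatorname{tr}R=\Theta$. Since $\sum_lQ_{il}^2=\lambda_i$, for $x\in\mathbb R^N$ we have
$$\Big\|\sum_lx_l\,b_l\otimes b_l\Big\|_{hs}^2=\sum_{i,l}Q_{il}^2x_ix_l\le\sum_l\lambda_lx_l^2 .$$
Consequently $0\le R\le\mathrm{Id}$, and
$$R_{ii}\le2\lambda_i^2+2\sum_lQ_{il}^2\lambda_l\le2\lambda_i^2+\frac{4\lambda_i}m+2\sum_{l\ \text{irregular}}Q_{il}^2\lambda_l .$$
The sum of $R_{ii}$ over all $i$ that are irregular or belong to $X$ is thus at most $16|X|/m^2+6\beta$. By Lemma 4.5,
$$\sum_iR_{ii}\,\mathbb P(s_i<\gamma)\le3\gamma\Theta+CZ . \tag{11}$$

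Let $U\subset\mathbb R^k$ be the span of the eigenvectors of $A$ with eigenvalues less than $1/2$. By Fact 2.3(ii),
$$\mathbb E\dim U\le32D. \tag{12}$$
We estimate $\mathbb E\operatorname{tr}(JR)$ from both sides.

**Step I: the lower estimate.** Fix $s$. Let $\chi$ be the coordinate projection onto $\{i:s_i\ge\gamma\}$, and let $\Pi$ be the orthogonal projection onto $\chi B^*U$. For $x\in E$ consider the orthogonal decomposition $x=x'+x''$, where
$$x'=\chi x-\Pi x,\qquad x''=(\mathrm{Id}-\chi)x+\Pi x .$$
The vector $x'$ is supported on $\{i:s_i\ge\gamma\}$ and is orthogonal to $B^*U$.

Let $\zeta$ be the minimizer in (4), and let $\zeta'$ be its projection onto $U^\perp$. The vector $S^{1/2}B^*\zeta$ is an orthogonal projection of $S^{1/2}x$. Hence
$$|\zeta'|^2\le2\langle A\zeta,\zeta\rangle\le2\langle Sx,x\rangle .$$
Since $Bx=0$, we have $\langle x',B^*\zeta\rangle=\langle x',B^*\zeta'\rangle=-\langle x'',B^*\zeta'\rangle$. Therefore
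$$\begin{aligned}|x|^2-|x''|^2=\langle x',x\rangle&=\langle x',x-B^*\zeta\rangle-\langle x'',B^*\zeta'\rangle\\
&\le|x|\,\big(\langle Jx,x\rangle/\gamma\big)^{1/2}+|x''|\,\big(2\langle Sx,x\rangle\big)^{1/2}.\end{aligned}$$
By the arithmetic-geometric mean inequality,
$$\frac34|x|^2-\frac14\langle Sx,x\rangle\le\frac1\gamma\langle Jx,x\rangle+3|(\mathrm{Id}-\chi)x|^2+3|\Pi x|^2 .$$

Write $R$ as a sum of matrices $x\otimes x$ with $x\in E$, add the corresponding inequalities, and take expectations. We have $\mathbb ES=\mathrm{Id}$ and $\operatorname{tr}(\Pi R)\le\dim U$. So (11) and (12) give
$$\Theta/2\le\gamma^{-1}\,\mathbb E\operatorname{tr}(JR)+9\gamma\Theta+CZ .$$
Since $\gamma=1/36$,
$$\Theta\le144\,\mathbb E\operatorname{tr}(JR)+CZ . \tag{13}$$

**Step II: the upper estimate.** Let $\Psi=(A-\mathrm{Id})(A+\mathrm{Id})^{-1}$. Fact 2.3(ii) gives $\mathbb E\|\Psi\|_{hs}^2\le8D$. By independence, $\mathbb E\|\sum_i(Y_i-1)F_i\|_{hs}^2=\Theta$. Hence
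$$\mathbb E\sum_i(Y_i-1)\langle F_i,\Psi\rangle\le\sqrt{8\Theta D}. \tag{14}$$

By Lemma 3.2 and the identity $J=JP$,
$$Y_i\frac{\partial A}{\partial Y_i}=\sum_lJ_{il}\,b_l\otimes b_l=\sum_lJ_{il}F_l .$$
Thus
$$Y_i\frac{\partial\Psi}{\partial Y_i}=2\sum_lJ_{il}\,(A+\mathrm{Id})^{-1}F_l\,(A+\mathrm{Id})^{-1}.$$
This expression and $\Psi$ are bounded. We may therefore use the integration by parts formula $\mathbb E(Y_i-1)f=\mathbb E\,Y_i\,\partial f/\partial Y_i$ in (14).

Let $e_1,\dots,e_k$ be an orthonormal eigenbasis of $A$, with eigenvalues $\alpha_1,\dots,\alpha_k$. Put $x^{ab}=(\langle F_ie_a,e_b\rangle)_{i\le N}$, so that $R=\sum_{a,b}x^{ab}\otimes x^{ab}$. Then (14) becomes
$$\mathbb E\sum_{a,b}\frac{2\,\langle Jx^{ab},x^{ab}\rangle}{(1+\alpha_a)(1+\alpha_b)}\le\sqrt{8\Theta D}.$$
All terms are nonnegative, and the coefficient is at least $2/9$ when $\alpha_a,\alpha_b\le2$.

For the other terms, note that $x^{ab}$ is the image under $P$ of the vector $(\langle b_i,e_a\rangle\langle b_i,e_b\rangle)_{i\le N}$. Since $PJP=J\le S$, for $\alpha_a>2$ we get
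$$\sum_b\langle Jx^{ab},x^{ab}\rangle\le\sum_is_i\lambda_i\langle b_i,e_a\rangle^2\le\alpha_a\le32\,\delta(\alpha_a).$$
The same bound holds with $a$ and $b$ interchanged. Altogether,
$$\mathbb E\operatorname{tr}(JR)\le\frac92\sqrt{8\Theta D}+64D .$$
With (13) this gives $\Theta\le C\sqrt{\Theta D}+CZ$, and hence $\Theta\le CZ$. $\square$

### 4.3 Clusters

We now group the vectors $b_i$ into clusters of nearly equal vectors. The sum of the $\lambda_i$ over a cluster is close to $1$. The size of a cluster is an integer, so it is either at most $m$ or at least $m+1$. This is where integrality enters the proof.

**Proposition 4.6** *There is a set $I\subset\{1,\dots,N\}$ such that each of the three quantities*
$$\sum_{i\in I}\Big(\frac1m-\lambda_i\Big),\qquad \sum_{i\notin I}\Big(\lambda_i-\frac1{m+1}\Big),\qquad \sum_{i\in I}(\nu_i-\lambda_i)$$
*is at most $Cm(\Theta+\beta+D)$.*

**Proof:** For each $i$ the weights $\pi_i(l)=\langle b_i,b_l\rangle^2/\lambda_i$ define a probability measure on the indices. Put
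$$\xi_i=\sum_l\pi_i(l)\,\frac{|b_l-b_i|^2}{\lambda_i}.$$
Then $\sum_i\lambda_i^2\xi_i=2\Theta$. Call $i$ *good* if it is regular and $\xi_i\le10^{-6}$, and *bad* otherwise. Write $Z_1=\Theta+\beta$. The sum of $\xi_i$ over regular indices is at most $8m^2\Theta$, and $\lambda_i\le m(m^{-2}+\lambda_i^2)$ for every $i$. Hence
$$\sum_{i\ \text{good}}\xi_i+|\{i\ \text{bad}\}|\le Cm^2Z_1,\qquad \sum_{i\ \text{bad}}\lambda_i\le CmZ_1 . \tag{15}$$

For a good $i$ define its *cluster* and its *core* by
$$G_i=\{l:|b_l-b_i|\le|b_i|/10\},\qquad G_i'=\{l:|b_l-b_i|\le|b_i|/100\}.$$
For $l\in G_i$ we have $0.81\lambda_i\le\pi_i(l)\le1.21\lambda_i$. By Markov's inequality, $\pi_i(G_i)\ge1-100\xi_i$ and $\pi_i(G_i')\ge0.99$. In particular,
$$|G_i'|\ge\frac1{2\lambda_i}\ge\frac m4 .$$
Also $\pi_i(l)\le\lambda_l\le\pi_i(l)+|b_l-b_i|^2$. It follows that
$$\sum_{l\in G_i}|b_l-b_i|^2\le2\xi_i,\qquad 1-100\xi_i\le\sum_{l\in G_i}\lambda_l\le1+2\xi_i . \tag{16}$$

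We claim that if $i,j$ are good and $G_i\cap G_j\ne\emptyset$, then $j\in G_i$. Indeed, in this case $|b_i-b_j|\le(|b_i|+|b_j|)/10$. Thus $|b_j|\le\frac{11}9|b_i|$ and $|b_i-b_j|\le\frac29|b_i|$. Every $l\in G_j'$ then satisfies $|b_l-b_i|\le|b_i|/4$, and so $\pi_i(l)\ge\lambda_i/2$. Since $|G_j'|\ge1/(2\lambda_j)\ge1/(3\lambda_i)$, we get $\pi_i(G_j')\ge1/6$. The two cores therefore intersect. This gives $|b_i-b_j|\le(|b_i|+|b_j|)/100\le|b_i|/10$, as claimed.

Go through the good indices in nondecreasing order of $\xi_i$. Declare an index a *center* if it does not belong to the cluster of an earlier center. The clusters of the centers cover all good indices, and by the claim they are pairwise disjoint. If $i$ is a center and $l\in G_i$ is good, then $\xi_l\ge\xi_i$, since otherwise $l$ would lie in an earlier cluster. Each cluster has at least $m/4$ elements, so (15) gives
$$\sum_{i\ \text{center}}\xi_i\le CmZ_1 . \tag{17}$$

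Among the clusters of the centers, consider those with at most $m$ elements. Let $k_1$ be their number and $I$ their union. By (16) and (17),
$$\frac{|I|}m\le k_1\le\sum_{l\in I}\lambda_l+CmZ_1 . \tag{18}$$
This is the first estimate.

The complement of $I$ consists of at most $(N-|I|)/(m+1)$ clusters and some bad indices. The second estimate follows from (15), (16) and (17).

For the third, let $E_1\subset\mathbb R^k$ be the span of the vectors $b_i$ at the $k_1$ centers in $I$. By (16) and (17),
$$\sum_{l\in I}\operatorname{dist}(b_l,E_1)^2\le CmZ_1 .$$
Fix $s$, let $U$ be as in (12), and put $W=A^{-1/2}E_1+U$. The operator $A^{-1/2}$ preserves $U$ and has norm at most $\sqrt2$ on $U^\perp$. Hence
$$\operatorname{dist}(A^{-1/2}b_l,W)^2\le2\operatorname{dist}(b_l,E_1)^2 .$$
The vectors $\sqrt{s_l}\,A^{-1/2}b_l=\sqrt{\mu_l}\,u_l$ have squared lengths $\mu_l$. The squared lengths of their projections onto $W$, summed over all $l$, give $\dim W$. Thus
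$$\sum_{l\in I}\mu_l\le k_1+\dim U+2\sum_{l\in I}s_l\operatorname{dist}(b_l,E_1)^2 .$$
Take expectations and use (12) and (18). $\square$

### 4.4 The case $k\le c_0n$

**Proof of Theorem 4.1, conclusion:** Let $m=\lfloor N/k\rfloor$. By choosing $c_0$ small we can make $m$ larger than any given absolute constant. Put $a=1/m$ and $a'=1/(m+1)$.

Let $\ell_0$ be the affine function that agrees with $\ell$ at $a$ and $a'$, and let $\ell_0'$ be its slope. The simplices forming $T_{n,k}$ have $m_1,\dots,m_k\in\{m,m+1\}$ facets, and $\sum m_j=N$. By (2),
$$\ln|T_{n,k}|=\sum_jm_j\,\ell_0(1/m_j)=N\ell_0(k/N)=\sum_i\ell_0(\lambda_i).$$

Let $I$ be the set from Proposition 4.6. Apply Lemma 4.2 with $a_i=a$ for $i\in I$ and $a_i=a'$ for $i\notin I$. Since $\sum_i(\nu_i-\lambda_i)=0$, the first sum in that lemma equals
$$\ln|T_{n,k}|-\big(\ell'(a)-\ell_0'\big)\sum_{i\in I}(a-\lambda_i)-\big(\ell_0'-\ell'(a')\big)\sum_{i\notin I}(\lambda_i-a')-\big(g'(a)-g'(a')\big)\sum_{i\in I}(\nu_i-\lambda_i).$$
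By (2) and Fact 2.3(i), each of the three coefficients lies in $[0,m^{-2}]$. By Propositions 4.6 and 4.4, the displayed expression is therefore at least
$$\ln|T_{n,k}|-\frac Cm\,(D+\sigma+\beta).$$

If $m\ge3$ and $i$ is irregular, then $m^{-2}+\lambda_i^2\le20(\lambda_i-a_i)^2$. So Lemma 4.2 gives
$$\ln|L|-\ln|T_{n,k}|\ge\kappa+\Big(\frac1{360}-\frac Cm\Big)(D+\sigma+\beta).$$
Choose $c_0$ so that $m\ge\max\{3,m_0,720\,C\}$. Then $|L|\ge|T_{n,k}|$, and (10) follows from Fact 2.4.

If equality holds, then $D=\kappa=0$. By Lemma 4.3 and the observation after (3), $L$ is congruent to $T_{n,k}$. By Fact 2.4, $K$ is homothetic to $L$. $\square$

## References

[B1] K. Ball, *Volumes of sections of cubes and related problems*, in: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1376, Springer, 1989, 251–260.

[B2] K. Ball, *Volume ratios and a reverse isoperimetric inequality*, J. London Math. Soc. 44 (1991), 351–359.

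[BBN] K. Ball, K. J. Böröczky and A. Naor, *Approximate isoperimetry for convex polytopes*, arXiv:2509.13898.

[BF] I. Bárány and Z. Füredi, *Approximation of the sphere by polytopes having few vertices*, Proc. Amer. Math. Soc. 102 (1988), 651–659.

[BH] A. Barvinok and J. A. Hartigan, *Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes*, Adv. in Appl. Math. 45 (2010), 252–289.

[BR] A. Barvinok and M. Rudelson, *A quick estimate for the volume of a polyhedron*, Israel J. Math. (2024).

[Bi] M. W. Birch, *Maximum likelihood in three-way contingency tables*, J. Roy. Statist. Soc. Ser. B 25 (1963), 220–233.

[BB] K. Böröczky and K. Böröczky Jr., *Isoperimetric problems for polytopes with a given number of vertices*, Mathematika 43 (1996), 237–254.

[BW] K. Böröczky Jr. and G. Wintsche, *Covering the sphere by equal spherical balls*, in: Discrete and Computational Geometry, Algorithms Combin. 25, Springer, 2003, 235–251.

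[BL] H. J. Brascamp and E. H. Lieb, *Best constants in Young's inequality, its converse, and its generalization to more than three functions*, Adv. Math. 20 (1976), 151–173.

[CM] E. R. Canfield and B. D. McKay, *The asymptotic volume of the Birkhoff polytope*, Online J. Anal. Comb. 4 (2009).

[CP] B. Carl and A. Pajor, *Gelfand numbers of operators with values in a Hilbert space*, Invent. Math. 94 (1988), 479–504.

[F] L. Fejes Tóth, *The isepiphan problem for $n$-hedra*, Amer. J. Math. 70 (1948), 174–180.

[G] E. D. Gluskin, *Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces*, Math. USSR-Sb. 64 (1989), 85–96.

[H] H. Hadwiger, *Vorlesungen über Inhalt, Oberfläche und Isoperimetrie*, Springer, 1957.

[HL] Á. G. Horváth and Z. Lángi, *Maximum volume polytopes inscribed in the unit sphere*, arXiv:1402.6496.

[I] G. Ivanov, *Zong's problem on $2d$ half-spaces containing the unit ball*, arXiv:2609.38394.

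[L] L. Lindelöf, *Propriétés générales des polyèdres qui, sous une étendue superficielle donnée, renferment le plus grand volume*, Math. Ann. 2 (1870), 150–159.

[LPRT] A. E. Litvak, A. Pajor, M. Rudelson and N. Tomczak-Jaegermann, *Smallest singular value of random matrices and geometry of random polytopes*, Adv. Math. 195 (2005), 491–523.

[S] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge Univ. Press, 2014.

[WW] E. T. Whittaker and G. N. Watson, *A Course of Modern Analysis*, 4th ed., Cambridge Univ. Press, 1927.
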